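# Clip-and-Forward: The Sharp Locality Threshold for False Discovery Rate Control in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a network a node must see in order to test with full power while the false discovery rate (FDR) is controlled globally. Consider $N$ nodes with many independent p-values each, where every node decides from the data of its neighborhood. Under a mixture model, oracle power is attainable at the nodes that lie in a *clique* holding more than $(\log N)/D$ p-values. Below this threshold, every procedure with finite-sample FDR control has vanishing power, whatever the size of its messages. The constant $D$ is the Kullback–Leibler divergence between the p-value density and a clipped version of it. The threshold is attained by clip-and-forward, a method that does not know the density and sends one integer per node. We deduce when no communication is needed, and the exact first-order number of rounds needed on grids. Under positive regression dependence, grids instead require a number of rounds proportional to their diameter.

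## I. Introduction

When many nodes test hypotheses separately, controlling the FDR at each node does not control it over the union of their discoveries. Pooling all p-values and running the Benjamini–Hochberg (BH) procedure [1], [2] does, but information must then cross the whole network. The basic question of distributed multiple testing is how much of this communication is necessary.

The QuTE algorithm of Ramdas et al. [3] controls the FDR on any graph by running BH in each neighborhood, at a level proportional to that neighborhood's share of the p-values. Our starting point is the sample-and-forward method of Pournaderi and Xiang [4], which replaces the p-values in QuTE by a few samples of their empirical CDF. Both methods are valid under positive regression dependence (PRDS). Both lose all their power when each neighborhood is a vanishing fraction of the network, as does the no-communication Bonferroni baseline of [4]. For a fixed number of nodes, uncorrected local BH procedures are asymptotically valid under a mixture model [5], but they have no finite-sample guarantee. The finite-sample methods in [6] use a center that hears from every node. Other recent work treats family-wise error with quantized p-values [7] and the admissibility of local true-discovery bounds [8]. We know of no result that says whether the loss of power in [3], [4] is due to these methods or to locality itself.

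This paper settles the question to first order. Under independence, the optimal power jumps from zero to the oracle power when the cliques of the network reach $(\log N)/D$ p-values (Theorem 1). The converse covers all local procedures, including randomized ones that know the distribution of the data. There are four consequences.

- No communication is needed once each node holds more than $(\log N)/D$ p-values.
- Seeing many p-values is not enough. One round on a triangle-free graph only halves the threshold, even when the degrees are large.
- On a $d$-dimensional grid of $m$ nodes with one p-value each, $(d!\,\log m/D)^{1/d}$ rounds are necessary and sufficient to first order.
- If validity under PRDS is required, the same grid needs order $m^{1/d}$ rounds (Theorem 2). In that setting the round complexity of [3], [4] has the optimal order.

Several ingredients have precedents. High-probability bounds on the false discovery proportion [9], with a union bound over nodes, already suggest that order $\log N$ p-values per node can give some power. They give neither the constant nor a converse. The densities in the definition of $D$ are those affected by the criticality phenomenon of Chi [10]. Clipped likelihood ratios go back to Huber [11], and Lemma 1 is an explicit case of the duality between reverse information projections and e-variables [12], [13]. Rejecting the fullest histogram bins is the idea of greedy aggregation [5]. The communication model is that of Linial [14].

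## II. Multiple Testing and FDR Control in Networks

Let $\mathcal G$ be a graph on $N$ nodes, each holding $n$ p-values, and let $m=Nn$. Write $B(v)$ for node $v$ together with its neighbors, and $\Delta=\max_v|B(v)|$. Let $\omega_v$ be the size of the largest clique containing $v$.

A procedure is *local* if the decisions at each node $v$ are a function of the p-values and private coins of the nodes in $B(v)$. This function may depend on $v$ and $\mathcal G$. The empty graph models no communication. A protocol with $r$ rounds of unlimited messages is the same as a local procedure on the graph that joins nodes at distance at most $r$. There is no network-wide coin, which would allow all nodes to reject everything with a common probability without looking at the data.

Let $R$ and $V$ be the total numbers of rejections and false rejections, and let $R_v,V_v$ be those at node $v$. Put $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. The power is $\mathcal P=\mathbb E[(R-V)/(m_1\vee1)]$, where $m_1$ is the number of non-nulls. Fix $\alpha\in(0,1)$. Logarithms are natural, and suprema and infima of functions on $[0,1]$ are essential.

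**Assumption 1.** The null p-values are independent, uniform on $[0,1]$, and independent of the non-null p-values.

A procedure is *valid* if $\mathrm{FDR}\le\alpha$ whenever Assumption 1 holds. The locations and the joint law of the non-nulls are arbitrary. As in [4], power is evaluated in a mixture model.

**Assumption 2.** The hypotheses are i.i.d. Each is null with probability $\pi_0=1-\pi_1\in(0,1)$, and otherwise its p-value has density $g$. The fixed density $f=\pi_0+\pi_1g$ satisfies $\int f^p<\infty$ for some $p>1$, and $\alpha\sup f>f_{\min}:=\inf f$.

This holds, for example, for Gaussian location alternatives. Define

$$
\mathcal P^*=\max\Big\{\int\delta g\ :\ 0\le\delta\le1,\ \ f_{\min}\int\delta\le\alpha\int\delta f\Big\}. \tag{1}
$$

This is the power of the oracle of [15] with null proportion $f_{\min}$, the largest value compatible with $f$. It is positive under Assumption 2. It is also at least the limiting power of pooled BH. Indeed, the BH threshold is asymptotically at most $\tau^*=\sup\{t\le 1:\int_0^tf\ge t/\alpha\}$, and $\delta=\mathbf 1_{[0,\tau^*]}$ is feasible in (1).

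For $b\in(0,1)$, let $\mathcal C_b$ be the set of bounded functions $h\ge0$ with $b\sup h\le\inf h$. For a density $q$, define

$$
D_b(q)=\inf\Big\{\int q\log\frac qh\ :\ h\in\mathcal C_b,\ \int h=1\Big\},\qquad D:=D_\alpha(f). \tag{2}
$$

A density in $\mathcal C_\alpha$ can arise from a mixture in which every hypothesis has posterior null probability at least $\alpha$. Thus $D$ is the rate at which the data rule out such mixtures. We will use Gibbs' inequality: for densities $q,h$ and a function $\psi$ bounded away from zero with $\int h\psi<\infty$,

$$
\int q\log\frac qh\ \ge\ \int q\log\psi-\log\int h\psi. \tag{3}
$$

**Lemma 1.** Let $q$ be a density with $\inf q>0$. If $q\in\mathcal C_b$, put $h=q$. Otherwise there is $a\in(\inf q,1]$ such that
$$h=\min\{\max\{q,a\},a/b\}$$
is a density. In both cases $\psi=q/h$ has the following properties.

1. $\int h'\psi\le\int h'$ for all $h'\in\mathcal C_b$.
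2. $D_b(q)=\int q\log\psi$, which is positive if and only if $q\notin\mathcal C_b$.
3. If $q$ is bounded, then $\sup\psi/\inf\psi=\max\{1,\ b\sup q/\inf q\}$.

*Proof.* Only the case $q\notin\mathcal C_b$ needs proof. The integral of $h$ is continuous in $a$, is less than one at $a=\inf q$, and is at least one at $a=1$. Hence a suitable $a$ exists, and it satisfies $\int(q-a/b)_+=\int(a-q)_+>0$.

We have $\psi=bq/a$ on $\{q>a/b\}$, $\psi=q/a$ on $\{q<a\}$, and $\psi=1$ elsewhere. This gives part 3. If $u\le h'\le u/b$, then

$$
\int h'(\psi-1)\le\frac ua\int(q-a/b)_+-\frac ua\int(a-q)_+=0,
$$

which is part 1. Part 2 follows from part 1 and (3), since $h\in\mathcal C_b$. ∎

In particular, $0<D<\infty$ under Assumption 2.

## III. Clip-and-Forward

### A. The Algorithm

Choose an integer $K\ge2$. Set $\varepsilon=1/K$, $\beta=(1-\varepsilon)\alpha$, and

$$
\ell=\Big\lceil\frac{\log(11\,n\Delta^5K^4/\alpha)}{\log(1+\varepsilon)}\Big\rceil,\qquad b=\frac{\beta n-K\ell}{(1+\varepsilon)(n+K\ell)}. \tag{4}
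$$

If $b\le0$, nothing is rejected. Otherwise each node $v$ performs four steps, breaking ties by bin index.

1. **Sample.** Sample the local empirical CDF at $j/K$, $1\le j\le K$. This gives the counts $k=(k_1,\dots,k_K)$ of $K$ bins of equal width. Let $k_{\max}$ and $k_{\min}$ be the largest and smallest counts.

2. **Clip and forward.** Let $q_k$ be the density equal to $K(k_j+\ell)/(n+K\ell)$ on bin $j$. Compute $L_v=\lfloor(n+K\ell)D_b(q_k)\rfloor$ by Lemma 1, and send it to the neighbors.

3. **Pool over cliques.** Let $T_v$ be the maximum of $\sum_{u\in C}L_u$ over the cliques $C$ containing $v$. Put $\varphi_v=\min\{1,e^{T_v}/N\}$.

4. **Reject.** Put $\hat z=(1+\varepsilon)(k_{\min}+\ell)+\ell$. Let $s\in\{0,\dots,K\}$ be the largest number such that the $s$ fullest bins contain at least $s\hat z/\beta$ p-values.
   - (A) If $s\ge1$ and $T_v\ge\log N+1+\ell\log(1+n/\ell)$, reject the p-values in these $s$ bins.
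   - (B) Otherwise, if $L_v\ge1$, reject the p-values in the fullest bin with probability $\varphi_v$, using a single coin.

Since $K\ell<n$ and $D_b(q_k)\le\log K$, the message $L_v$ has $O(\log n)$ bits.

Rule (A) supplies the power, and rule (B) secures validity. Near the threshold, there may be many nodes whose rejections are mostly false. Rule (B) ensures that, in expectation, they are greatly outnumbered by the other nodes that reject.

### B. FDR Control

**Proposition 1.** For every graph and every $n$ and $K\ge2$, clip-and-forward satisfies, under Assumption 1,
$$\mathrm{FDR}\le\alpha\qquad\text{and}\qquad\mathbb P(\mathrm{FDP}>\alpha)\le1/K.$$

*Proof.* Assume $b>0$ and condition on the non-null p-values. Let $Y_v$ indicate that $v$ rejects something, and let $X_v\le Y_v$ indicate that $V_v>\beta R_v$. With $X=\sum_vX_v$ and $Y=\sum_vY_v$, we have $V\le\beta R+nX$ and $R\ge Y$. Therefore

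$$
\mathrm{FDP}\le\beta+\frac{nX}{Y\vee1}. \tag{5}
$$

*Step 1: moving nulls.* Let $\mathbf k$ be the array of all histograms and $Q(\mathbf k)$ its probability. Put $\lambda_v(\mathbf k)=\mathbb P(Y_v=1\mid\mathbf k)$. Fix a node $v$ with counts $k$. Its null counts $z_1,\dots,z_K$ are determined by $k$, and they are multinomial with equal cell probabilities.

Suppose $j$ is not the emptiest bin and $z_j\ge\ell$. Let $\mathbf k'$ be obtained by moving $\ell$ nulls at $v$ from bin $j$ to the emptiest bin. That bin holds at most $k_{\min}$ nulls, so

$$
\frac{Q(\mathbf k')}{Q(\mathbf k)}\ge\Big(\frac{z_j-\ell}{k_{\min}+\ell}\Big)^{\ell}. \tag{6}
$$

Let $\psi$ be given by Lemma 1 for $q_k$. It is constant on bins, and the ratio of its largest to its smallest value is

$$
\rho=\max\Big\{1,\ b\,\frac{k_{\max}+\ell}{k_{\min}+\ell}\Big\}\le1+\frac n\ell .
$$

By (3) and Lemma 1,
$$D_b(q_{k'})\ge\int q_{k'}\log\psi\ge D_b(q_k)-\frac{\ell\log\rho}{n+K\ell}.$$
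Allowing for rounding, we get

$$
T_v(\mathbf k')\ge T_v(\mathbf k)-\ell\log\rho-1. \tag{7}
$$

*Step 2: bad arrays.* Call $\mathbf k$ *bad* if $Q(\mathbf k)\lambda_v(\mathbf k)>0$ and the bins that $v$ would reject have a null fraction above $\beta$. We claim that every bad $\mathbf k$ admits a move with

$$
Q(\mathbf k)\lambda_v(\mathbf k)\le e\,(1+\varepsilon)^{-\ell}\,Q(\mathbf k')\varphi_v(\mathbf k'). \tag{8}
$$

Under rule (A), the $s$ rejected bins hold more than $s\hat z$ nulls, so one of them has $z_j>\hat z$. This bin is not the emptiest, and $z_j>\ell$. The ratio in (6) is at least $(1+\varepsilon)^\ell$, and (7) gives $\varphi_v(\mathbf k')=1$. Hence (8) holds.

Under rule (B), $L_v\ge1$ forces $\rho>1$, so the fullest bin $j$ is not the emptiest. It has $z_j>\beta k_{\max}\ge\beta n/K>\ell$. The function $x\mapsto(\beta x-\ell)/(x+\ell)$ is increasing and equals $(1+\varepsilon)b$ at $x=n/K$. Thus

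$$
\frac{z_j-\ell}{k_{\min}+\ell}\ge(1+\varepsilon)\,b\,\frac{k_{\max}+\ell}{k_{\min}+\ell}=(1+\varepsilon)\rho .
$$

By (6), the move multiplies $Q$ by at least $(1+\varepsilon)^\ell\rho^\ell$. By (7), it divides $\varphi_v$ by at most $e\rho^\ell$. Since $\lambda_v(\mathbf k)=\varphi_v(\mathbf k)$, (8) holds again.

Each $\mathbf k'$ arises from at most $K^2$ arrays $\mathbf k$. Summing (8) gives $\mathbb EX_v\le\zeta\,\mathbb E\varphi_v$, where $\zeta=eK^2(1+\varepsilon)^{-\ell}$.

If $T_v=0$, then $\varphi_v=1/N$. Otherwise a clique attaining $T_v$ contains a node $u$ with $L_u\ge1$. For this node $T_u\ge T_v$, so $\lambda_u\ge\varphi_u\ge\varphi_v$. In all cases $\varphi_v\le1/N+\sum_{u\in B(v)}\lambda_u$. Summing over $v$,

$$
\mathbb EX\le\zeta\,(1+\Delta\,\mathbb EY). \tag{9}
$$

*Step 3: the expected ratio.* Let $Y^{(v)}$ be the sum of $Y_u$ over the nodes with $B(u)\cap B(v)=\varnothing$. It is independent of $(X_v,Y_v)$, and $Y_v+Y^{(v)}\le Y\le\Delta^2+Y^{(v)}$. With $w=\mathbb E[1/(1+Y)]\le1$,

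$$
\mathbb E\frac X{Y\vee1}\le\sum_v\mathbb EX_v\ \mathbb E\frac1{1+Y^{(v)}}\le(\Delta^2+1)\,w\,\mathbb EX,
$$

$$
1\ge\mathbb E\frac Y{Y\vee1}\ge\sum_v\mathbb EY_v\ \mathbb E\frac1{\Delta^2+Y^{(v)}}\ge\frac{w\,\mathbb EY}{\Delta^2}.
$$

Together with (9), these give $\mathbb E[X/(Y\vee1)]\le(\Delta^2+1)(1+\Delta^3)\zeta\le4\Delta^5\zeta$. By (4) and (5),
$$\mathbb E(\mathrm{FDP}-\beta)_+\le4n\Delta^5\zeta\le\alpha\varepsilon^2.$$
Hence $\mathrm{FDR}\le\beta+\alpha\varepsilon^2\le\alpha$, and Markov's inequality gives $\mathbb P(\mathrm{FDP}>\alpha)\le\varepsilon$. ∎

### C. Power Analysis

We now consider a sequence of networks.

**Assumption 3.** $N\to\infty$, $n\to\infty$, $\log\Delta=o(n)$, and $\Delta^2=o(N)$.

Nodes with a single p-value are treated in Section IV. Define

$$
\sigma_N(c)=\frac1N\,\#\Big\{v:\ \omega_v\,n\ge c\,\frac{\log N}{D}\Big\}.
$$

The following is our main result. It is proved in Appendices A and B.

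**Theorem 1.** Let Assumptions 2 and 3 hold, and fix $\kappa\in(0,1)$.

(a) Clip-and-forward with $K=1+\lceil(n/\log(2n\Delta))^{1/4}\rceil$ has power
$$\mathcal P\ge\sigma_N(1+\kappa)\,\mathcal P^*-o(1).$$

(b) Every valid local procedure, even one designed with knowledge of $\pi_0$ and $g$, has power
$$\mathcal P\le\sigma_N(1-\kappa)\,\mathcal P^*+o(1).$$

The empty graph has $\omega_v=\Delta=1$, which gives the following.

**Corollary 1.** Let Assumption 2 hold and let $N,n\to\infty$. Without communication, the best power of a valid procedure tends to $\mathcal P^*$ if $\liminf nD/\log N>1$. It tends to zero if $\limsup nD/\log N<1$.

*Remark 1.* The rejection thresholds of QuTE and sample-and-forward are at most $\alpha\Delta/N$. Their power therefore tends to zero throughout the regime of Theorem 1.

*Remark 2.* A triangle-free graph without isolated nodes has $\omega_v=2$ at every node, so one round on it halves the threshold of Corollary 1. A second round turns every neighborhood into a clique. This explains why a second round, such as the exchange step of QuTE, matters even for nodes that have already seen a great deal of data.

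## IV. Multihop Networks: The Number of Rounds

Consider a physical network of $m\to\infty$ nodes with one p-value each. Let Assumption 2 hold and fix $\kappa\in(0,1)$. The next two results are proved in Appendix C.

**Corollary 2.** On the $d$-dimensional cubic grid with $m$ nodes and $d$ fixed, let
$$r^*=\Big(\frac{d!\,\log m}{D}\Big)^{1/d}.$$
With at least $(1+\kappa)r^*$ rounds, some valid procedure has power at least $\mathcal P^*-o(1)$. With at most $(1-\kappa)r^*$ rounds, every valid procedure has power $o(1)$.

**Corollary 3.** Consider any network.

(a) If every ball of radius $r$ has at least $(1+\kappa)(\log m)/D$ nodes, then some valid procedure with $4r$ rounds has power at least $\mathcal P^*-o(1)$.

(b) If every ball of radius $r$ has at most $(1-\kappa)(\log m)/D$ nodes, then every valid procedure with $r$ rounds has power $o(1)$.

Thus $O(\log m)$ rounds suffice on every connected network. On bounded-degree expanders the number required is $\Theta(\log\log m)$.

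These savings depend on independence. The p-value vector $\mathbf P$ is *PRDS* if $t\mapsto\mathbb P(\mathbf P\in\mathcal D\mid P_i\le t)$ is nondecreasing for every null $i$ and every nondecreasing set $\mathcal D$. Pooled BH is valid under PRDS without any change [2]. For local procedures, the same guarantee is costly. The next theorem is proved in Appendix D and allows any $n\ge1$.

**Theorem 2.** Let Assumption 2 hold with $f$ nonincreasing and $\int f^2<\infty$. Suppose that $\mathcal G$ can be partitioned into cells, the largest having $o(N)$ nodes, so that $B(v)$ lies in the cell of $v$ for all but $o(N)$ nodes. Then every local procedure that has $\mathrm{FDR}\le\alpha$ for all PRDS p-values with uniform nulls has power $o(1)$.

Theorem 2 applies to the empty graph as $N\to\infty$, however large $n$ is. It also applies to the grid with $r=o(m^{1/d})$ rounds, by taking cubes whose side is much larger than $r$ and much smaller than $m^{1/d}$. With order $m^{1/d}$ rounds, QuTE reproduces pooled BH [3]. The grid therefore needs $\Theta(m^{1/d})$ rounds under PRDS and $\Theta((\log m)^{1/d})$ rounds under independence.

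## V. A Numerical Example

Let $g$ be uniform on $[0,t]$, with Assumption 2 satisfied. The clipped density equals $a/\alpha$ on $[0,t]$ and $a$ elsewhere. Writing $\mathrm{kl}$ for the binary relative entropy,

$$
D=\mathrm{kl}\Big(\pi_1+\pi_0t\ \Big\|\ \frac{t}{t+\alpha(1-t)}\Big).
$$

For $\alpha=0.2$, $\pi_1=0.3$ and $t=0.01$, we get $\mathcal P^*=1$ and $D\approx0.35$. The divergence of $f$ from the uniform density is about $0.80$. FDR control therefore needs more than twice as many p-values as rejecting the global null at level $1/N$.

For a million isolated nodes, $(\log N)/D\approx40$. For a $1000\times1000$ grid, $r^*\approx9$, while the diameter is $1998$. These numbers evaluate first-order formulas and are not finite-sample power guarantees. The constants in (4) are conservative, and the algorithm as stated needs much larger $n$ before it rejects anything.

## VI. Conclusion

For independent p-values, local decisions can combine finite-sample global FDR control with oracle power. To first order, this is possible exactly where a node belongs to a mutually visible group holding $(\log N)/D$ p-values. One integer per node then achieves as much as unlimited messages over the same links. The behavior inside the critical window, signals that become sparser with $m$, and constants suited to moderate networks remain open.

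## Appendix: Proofs

Throughout, $h$, $a$ and $\psi=f/h$ are given by Lemma 1 for the density $f$ at level $\alpha$. Thus $a\le h\le a/\alpha$ and $\pi_0\le\psi\le f/a$. Since $m_1/m\to\pi_1$ in $L^1$,

$$
\mathcal P=\frac{\mathbb E(R-V)}{\pi_1m}+o(1). \tag{10}
$$

### A. Proof of Theorem 1(a)

Assumption 3 gives $K\to\infty$, $K/n\to0$, and $\ell=O(K\log(2n\Delta))$. Hence $K\ell/n=O(K^{-2})$, $b\to\alpha$, and $\ell\log(1+n/\ell)=o(n)$.

Let $\hat f$ equal $Kk_j/n$ on bin $j$. Its mean converges to $f$ in $L^1$, and $\mathbb E\|\hat f-\mathbb E\hat f\|_1\le\sqrt{K/n}$. Thus $\hat f$ and $q_k$ converge to $f$ in $L^1$, in probability. In the same way, the null histogram $Kz_j/n$ converges to the constant $\pi_0$.

*The clique score.* Any density $h'\in\mathcal C_b$ satisfies
$$h'\le\frac\alpha b\,\min\{h',(\inf h')/\alpha\}.$$
The minimum belongs to $\mathcal C_\alpha$, so Lemma 1 gives $\int h'\psi\le\alpha/b$. By (3), for every constant $C>1$,

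$$
D_b(q_k)\ge\int q_k\log(\psi\wedge C)-\log\frac\alpha b=\int f\log(\psi\wedge C)+o_P(1).
$$

The last integral tends to $D$ as $C\to\infty$. Since $L_v\ge0$, it follows that $\mathbb E(D-L_v/n)_+\to0$. The $L_v$ are identically distributed, so averaging over a largest clique gives

$$
\max_v\ \mathbb E\Big(D-\frac{T_v}{n\omega_v}\Big)_+\to0 .
$$

If $\omega_vnD\ge(1+\kappa)\log N$, the threshold in rule (A) is at most $n\omega_v(D/(1+\kappa)+o(1))$. Uniformly over these nodes, $T_v$ exceeds it with probability tending to one.

*The rejected bins.* Fix $\eta>0$. Mix an optimizer of (1) with a small multiple of the indicator of $\{\alpha f>f_{\min}\}$. This gives a strictly feasible $\delta$ with $\int\delta g>\mathcal P^*-\eta$. By Lyapunov's convexity theorem, we may take $\delta$ to be the indicator of a set $A$ of positive measure.

Choose unions of bins $A_K$ whose symmetric difference with $A$ has measure tending to zero. The $L^1$ convergence of $\hat f$ gives $\min\hat f\le f_{\min}+o_P(1)$, and so $K\hat z/n\le f_{\min}+o_P(1)$. By strict feasibility, with probability tending to one,

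$$
|A_K|\,\frac{K\hat z}{n}\le\beta\int_{A_K}\hat f .
$$

On this event $s\ge K|A_K|\ge1$, so rule (A) rejects at least the union $A'$ of the $K|A_K|$ fullest bins. The number of non-nulls in $A'$, divided by $n$, is

$$
\int_{A'}\hat f-\pi_0|A_K|+o_P(1)\ \ge\ \int_{A_K}\hat f-\pi_0|A_K|+o_P(1)=\pi_1\int_Ag+o_P(1).
$$

Take expectations, sum over the nodes counted by $\sigma_N(1+\kappa)$, and use (10). Letting $\eta\to0$ completes the proof. ∎

### B. Proof of Theorem 1(b)

Fix a valid local procedure. We first show that it makes few rejections in any model where too many of them are false on average.

**Lemma 2.** Suppose that the null labels and p-values are independent across nodes, and that Assumption 1 holds given the labels. If $\mathbb EV\ge(\alpha+2\gamma)\mathbb ER$ for some $\gamma>0$, then $\mathbb ER\le n\Delta^2/\gamma^3$.

*Proof.* Assume $\mathbb ER>0$, so that $\alpha+2\gamma\le1$. Put $Z_v=V_v-(\alpha+\gamma)R_v$ and $Z=\sum_vZ_v$. Then $\mathbb EZ\ge\gamma\,\mathbb ER$ and $Z_v^2\le nR_v$. Each $Z_v$ is correlated with at most $\Delta^2$ of the $Z_u$, so
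$$\operatorname{Var}Z\le\Delta^2\sum_v\mathbb EZ_v^2\le n\Delta^2\,\mathbb ER.$$
Validity gives $\alpha\ge(\alpha+\gamma)\mathbb P(Z>0)$. With Chebyshev's inequality,
$$\gamma\le\mathbb P(Z\le0)\le\frac{n\Delta^2}{\gamma^2\,\mathbb ER}.\qquad∎$$

*Step 1: background and planted nodes.* Let $\eta=\min\{\kappa D/6,1/2\}$ and $\gamma=\eta\alpha(1-\alpha)/3$.

At a *background* node, the hypotheses are i.i.d. from the mixture with null probability $(1-\eta)a+\eta$ and marginal density $(1-\eta)h+\eta$. Each has posterior null probability at least

$$
\frac{(1-\eta)a+\eta}{(1-\eta)a/\alpha+\eta}\ge\alpha+3\gamma .
$$

When nodes are independent, every background node therefore satisfies

$$
\mathbb EV_v\ge(\alpha+3\gamma)\,\mathbb ER_v. \tag{11}
$$

Call $x\in[0,1]^n$ *typical* if $\sum_i\log\psi(x_i)\le n(D+\eta)$. Since $\int f\psi^{p-1}<\infty$, Chernoff's bound shows that a sample from $f^{\otimes n}$ is atypical with probability at most $e^{-cn}$, for some $c>0$.

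At a *planted* node, all hypotheses are non-null, and the p-values follow $f^{\otimes n}$ conditioned on being typical. For large $n$, the density of this law relative to the background law is at most

$$
2e^{n(D+\eta)}(1-\eta)^{-n}\le\Lambda:=2e^{n(D+3\eta)}. \tag{12}
$$

Let $r_u(S)$ be the value of $\mathbb ER_u$ when the nodes of $S$ are planted and all others are background, independently. By locality, it depends on $S$ only through $S\cap B(u)$.

*Step 2: few nodes can reject without their neighbors.* Fix $\theta>0$. Call $v$ *exceptional* if some $S_v\subseteq B(v)\setminus\{v\}$ satisfies

$$
r_v(S_v)\ge\theta\qquad\text{and}\qquad r_v(S_v)\ge\frac\Delta\gamma\,r_u(S_v)\quad\text{for all }u\in S_v .
$$

We claim that at most $n\Delta^5/(\gamma^3\theta)$ nodes are exceptional.

Greedily choose a set $I$ of exceptional nodes at pairwise distance at least four. It contains at least a fraction $\Delta^{-3}$ of them. Plant all the sets $S_v$, $v\in I$, at once. A node in $B(v)$ then sees no planted node outside $S_v$.

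Let $W$ be the expected number of rejections at background nodes. Then $W\ge\sum_{v\in I}r_v(S_v)\ge\theta|I|$. The planted nodes make at most $\gamma\sum_{v\in I}r_v(S_v)\le\gamma W$ rejections in expectation. By (11),

$$
\mathbb EV\ge(\alpha+3\gamma)W\ge(\alpha+2\gamma)(1+\gamma)W\ge(\alpha+2\gamma)\,\mathbb ER .
$$

Lemma 2 gives $\theta|I|\le n\Delta^2/\gamma^3$, which proves the claim.

*Step 3: descending through a clique.* For $S\subseteq B(u)\setminus\{u\}$, write $t(u,S)=r_u(S\cup\{u\})$. By (12), $t(u,S)\le\Lambda r_u(S)$. If $u$ is not exceptional, this gives

$$
t(u,S)\le\Lambda\max\Big\{\theta,\ \frac\Delta\gamma\max_{u'\in S}t\big(u',\,(S\cap B(u'))\setminus\{u'\}\big)\Big\}, \tag{13}
$$

where an empty maximum is zero.

Suppose $B(v)$ contains no exceptional node, and iterate (13) from $u=v$ and $S=B(v)\setminus\{v\}$. At every stage, $S$ is the set of common neighbors of the nodes visited so far. The visited nodes thus form a clique containing $v$, and the iteration ends after at most $\omega_v$ steps. Hence
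$$r_v(B(v))\le\theta(\Lambda\Delta/\gamma)^{\omega_v}.$$
Under Assumption 2, conditioning on all nodes of $B(v)$ being typical gives their p-values the planted law. In that model, therefore,

$$
\mathbb ER_v\le\theta\,(\Lambda\Delta/\gamma)^{\omega_v}+n\Delta e^{-cn}. \tag{14}
$$

Call $v$ *low* if $\omega_vnD<(1-\kappa)\log N$. If a low node exists, then $n\le(\log N)/D$, and Assumption 3 gives $n\Delta=N^{o(1)}$. For low nodes and large $N$,

$$
(\Lambda\Delta/\gamma)^{\omega_v}\le N^{(1-\kappa)(1+\kappa/2+o(1))}\le N^{1-\kappa/2}.
$$

Take $\theta=N^{-1+\kappa/4}$. By Step 2, only $N^{1-\kappa/4+o(1)}$ neighborhoods contain an exceptional node. For the remaining low nodes, the right side of (14) is $o(n)$ uniformly. Thus the low nodes together make $o(m)$ rejections in expectation.

*Step 4: the other nodes.* Define
$$\delta_N(t)=\frac1m\sum_i\mathbb P(i\text{ is rejected}\mid P_i=t),$$
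where the sum runs over the hypotheses at nodes that are not low. Then $0\le\delta_N\le\sigma_N(1-\kappa)$. By Step 3 and (10),

$$
\mathcal P=\int\delta_Ng+o(1),\qquad\frac{\mathbb ER}m=\int\delta_Nf+o(1).
$$

The same law of the p-values arises from a mixture with null probability $f_{\min}$. In that mixture $\mathbb EV\ge mf_{\min}\int\delta_N$.

Suppose that, in this mixture, $\mathbb EV-\alpha\mathbb ER\ge2\gamma'm$ along a subsequence, for a fixed $\gamma'>0$. Then $\mathbb EV\ge(\alpha+2\gamma')\mathbb ER$ and $\mathbb ER\ge2\gamma'm$. This contradicts Lemma 2, because $n\Delta^2=o(m)$. Hence
$$\int\delta_N(f_{\min}-\alpha f)\le o(1).$$

Every subsequence has a further subsequence along which $\sigma_N(1-\kappa)\to\sigma$ and $\delta_N\to\delta$ in the weak-star topology of $L^\infty$. The limit satisfies $0\le\delta\le\sigma$ and $f_{\min}\int\delta\le\alpha\int\delta f$. By (1), $\int\delta g\le\sigma\mathcal P^*$, which completes the proof. ∎

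### C. Proofs of Corollaries 2 and 3

*Corollary 2.* Additional rounds can be ignored, so we may take $r=\lceil(1+\kappa)r^*\rceil$ for the first claim and $r=\lfloor(1-\kappa)r^*\rfloor$ for the second. Divide the grid into cubes of side $w=\lceil\sqrt{r^*}\rceil$, and treat each cube as one node with $n=w^d$ p-values. Then $\log N\sim\log m$. Both graphs below have $\Delta=O(r^d)$, so Assumption 3 holds.

For the first claim, incomplete cubes reject nothing. Join two complete cubes if *all* pairs of their sites are within distance $r$. A local procedure on this graph runs in $r$ rounds, with one site supplying the coin of each cube.

Consider a cube farther than $r$ from the boundary. The cubes inside an $\ell_1$-ball of radius $r/2$ about one of its sites form a clique containing it. This clique holds $(1+o(1))r^d/d!$ p-values. Hence $\sigma_N(1+\kappa/2)\to1$, and Proposition 1 and Theorem 1(a) apply.

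For the second claim, complete the boundary cubes with dummy hypotheses that are never rejected. Join two cubes if *some* pair of their sites is within distance $r$. Every $r$-round procedure is local on this graph.

Replace each site by a unit cube. A clique then becomes a set $A\subset\mathbb R^d$ of $\ell_1$-diameter at most $r'=r+O(w)$. The set $(A-A)/2$ lies in the $\ell_1$-ball of radius $r'/2$. By the Brunn–Minkowski inequality,
$$\operatorname{vol}A\le\operatorname{vol}\frac{A-A}2\le\frac{r'^d}{d!}.$$
Hence $\sigma_N(1-\kappa/2)=0$ eventually, and Theorem 1(b) applies. ∎

*Corollary 3(a).* Take a maximal set of centers at pairwise distance greater than $2r$, and assign every node to a nearest center. Each class contains the ball of radius $r$ about its center, and any two of its nodes are within distance $4r$.

Cut each class into groups of $n=\lceil\sqrt{\log m}\rceil$ nodes. The leftover nodes are an $o(1)$ fraction and reject nothing. Put $\omega=\lceil(1+\kappa/2)\log m/(nD)\rceil$. For large $m$ each class has at least $\omega$ groups, which we divide into disjoint cliques of between $\omega$ and $2\omega$ groups. This graph satisfies Assumption 3 and has $\sigma_N(1+\kappa/2)=1$. Proposition 1 and Theorem 1(a) give the claim. ∎

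*Corollary 3(b).* Join nodes within distance $r$, so that $n=1$ and $\Delta\le(1-\kappa)(\log m)/D$. Use the background law of Appendix B, with a fixed $\eta>0$ small enough that $(1-\eta)^{-\Delta}\le m^{\kappa/4}$. By (11) and Lemma 2, $\sum_vr_v(\varnothing)\le\Delta^2/\gamma^3$. A change of measure on $B(v)$ gives, under Assumption 2,

$$
\mathbb ER_v\le\mathbb P\Big(\sum_{u\in B(v)}\log\psi(P_u)>(1-\kappa/2)\log m\Big)+m^{1-\kappa/4}\,r_v(\varnothing).
$$

The sum has mean at most $(1-\kappa)\log m$ and variance $O(\log m)$. The probability therefore tends to zero uniformly in $v$. Summing over $v$ gives $\mathbb ER=o(m)$. ∎

### D. Proof of Theorem 2

Call $v$ *interior* if $B(v)$ lies in its cell. Suppose the power does not tend to zero. Then, along a subsequence, the interior nodes make at least $cm$ rejections in expectation under Assumption 2, for some $c>0$.

For $M>1$, put
$$\epsilon_M=\int(f-M)_+,\qquad\xi=\frac{1-\epsilon_M}M.$$
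We have $\epsilon_M\le M^{-1}\int_{f>M}f^2=o(1/M)$. We can therefore fix $M$ with $\epsilon_M<(1-\alpha)\xi c$. Define the densities

$$
f_1=\frac{f\wedge M}{1-\epsilon_M},\qquad f_0=\frac{1-\xi f_1}{1-\xi}.
$$

The first is nonincreasing and the second is nondecreasing, so $f_1$ is stochastically smaller than $f_0$.

Consider the following model. Each hypothesis is independently non-null with probability $\epsilon_M$, and then has density $(f-M)_+/\epsilon_M$. Independently, each cell is *tilted* with probability $\xi$. Null p-values are drawn independently from $f_1$ in tilted cells and from $f_0$ in the other cells.

Each null p-value is uniform, because $\xi f_1+(1-\xi)f_0=1$. To check PRDS, condition on the labels and fix a null $i$ and a nondecreasing set $\mathcal D$. Let $u_1(t)$ and $u_0(t)$ be the probabilities of $\{\mathbf P\in\mathcal D\}$ when $P_i$ is set to $t$ and its cell is, respectively, tilted or not. Both are nondecreasing in $t$, and $u_1\le u_0$. Since $\xi f_1$ is nonincreasing,

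$$
\mathbb P(\mathbf P\in\mathcal D\mid P_i=t)=\xi f_1(t)\,u_1(t)+(1-\xi f_1(t))\,u_0(t)
$$

is nondecreasing. So is its average over $[0,t]$. The model is thus PRDS given the labels, and the procedure must have $\mathrm{FDR}\le\alpha$ in it.

In a tilted cell, however, the p-values are i.i.d. with density $f$. Let $R'$ count the rejections at interior nodes of tilted cells. Then $\mathbb ER'\ge\xi cm$. The cells contribute independently and each holds $o(m)$ p-values, so $\operatorname{Var}R'=o(m^2)$. Also $m_1/m\to\epsilon_M$ in probability. With probability tending to one we have $R'>0$, and then

$$
\mathrm{FDP}\ge1-\frac{m_1}{R'}\ge1-\frac{\epsilon_M}{\xi c}-o_P(1).
$$

By the choice of $M$, the FDR eventually exceeds $\alpha$, a contradiction. ∎

## References

[1] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *J. Roy. Statist. Soc. B*, vol. 57, 1995.

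[2] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, vol. 29, 2001.

[3] A. Ramdas, J. Chen, M. J. Wainwright, and M. I. Jordan, "QuTE: decentralized multiple testing on sensor networks with false discovery rate control," *IEEE CDC*, 2017; extended version arXiv:2210.04334.

[4] M. Pournaderi and Y. Xiang, "Sample-and-forward: communication-efficient control of the false discovery rate in networks," arXiv:2210.02555, 2022.

[5] M. Pournaderi and Y. Xiang, "On large-scale multiple testing over networks: an asymptotic approach," arXiv:2211.16059, 2022.

[6] M. Pournaderi, "Finite-sample FDR control for greedy aggregation over networks," arXiv:2609.14170, 2026.

[7] P. Dubey and X. Huo, "Federated multiple testing with quantized p-values under family-wise error control," arXiv:2609.19708, 2026.

[8] E. Clerico, H. Ota, and M. Imaizumi, "Local simultaneous true-discovery bounds," arXiv:2612.07282, 2026.

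[9] E. Katsevich and A. Ramdas, "Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings," *Ann. Statist.*, vol. 48, 2020.

[10] Z. Chi, "On the performance of FDR control: constraints and a partial solution," *Ann. Statist.*, vol. 35, 2007.

[11] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[12] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. Roy. Statist. Soc. B*, vol. 86, 2024.

[13] M. Larsson, A. Ramdas, and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.

[14] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[15] W. Sun and T. T. Cai, "Oracle and adaptive compound decision rules for false discovery rate control," *J. Amer. Statist. Assoc.*, vol. 102, 2007.
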